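\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\expect}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\prob}[1]{\Pr\left[#1\right]}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\script}[1]{\mathcal{#1}}

\begin{document}

\title{Memory and Throughput Optimality for Renewal Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With fixed length slots, the Max-Weight rule stabilizes a network whenever this is possible, without statistical knowledge or memory. Known algorithms for renewal systems, where decisions also set the frame length, learn a price of time. We determine how much of this learning is necessary. For a single queue with any finite set of channel states, the least number of memory states of a throughput optimal queue-based controller is exactly the number of distinct price-optimal rules. Thus no memoryless queue-based controller is throughput optimal, apart from a degenerate case. Over all systems whose frame lengths vary by a factor $\kappa$, controllers with finite memory can guarantee exactly the fraction $1/\kappa$ of capacity, whether they observe backlogs or waiting times. Sampling from a finite window of past frames can guarantee any fraction below $\kappa/(2\kappa-1)$, and none above it. In contrast, backlogs and waiting times together give full capacity. A parameter-free rule that greedily reduces the total age of all packets is throughput optimal for any number of queues, also under time average constraints.
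\end{abstract}

\section{Introduction}

Consider a transmitter that serves several queues over a random channel. At the start of each frame it observes the channel and selects a transmission mode. If all frames have the same length, the Max-Weight rule \cite{te92}\cite{te93} stabilizes the queues for all arrival rates inside the capacity region. It looks only at the current backlogs and the current channel. This freedom from estimation is a main attraction of Lyapunov optimization \cite{sno}.

Neely \cite{renewal} extended Lyapunov optimization to \emph{renewal systems}, in which the selected mode also determines the length of the frame. The resulting algorithm optimizes a ratio of expectations, and this cannot be done separately for each observed channel state. The controller needs a \emph{price of time} $\theta$, which depends on the unknown statistics. Two estimators of this price are proposed in \cite{renewal}: a bisection over $W$ past samples, and a running average. This raises a basic question. Is the learning step an artifact of the method, so that some other function of the backlogs plays the role of Max-Weight? If not, what must a controller remember or observe?

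A small example shows the difficulty. When the channel is good, a one-slot transmission succeeds with probability $0.8$. When it is bad, a one-slot transmission succeeds with probability $0.1$ and a two-slot transmission succeeds with probability $0.6$. Throughput is maximized by the two-slot mode if the channel is good with probability below $4/7$, and by the one-slot mode otherwise. A large backlog indicates that the controller should work efficiently, but not which mode is efficient. Our results imply that \emph{every} function of the backlog and the channel, however irregular, fails to stabilize this queue for some feasible statistics.

This paper proves the following results for frames of length between $1$ and $\kappa$.
\begin{itemize}
\item \emph{Backlogs together with waiting times suffice} (Theorem \ref{thm:age}). Weight the service of each queue by a waiting time, and use the total backlog as the price of time. This rule is throughput optimal, and has no parameters, samples or stepsizes.
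\item \emph{Exact memory} (Theorem \ref{thm:exact}). For every single-queue system with finitely many channel states, we find the exact number of memory states that a queue-based controller needs for throughput optimality.
\item \emph{Neither observation suffices alone} (Theorem \ref{thm:kappa}). With backlogs only, or with waiting times only, no finite memory guarantees more than the fraction $1/\kappa$ of capacity over all systems. This fraction is attained by ignoring the frame lengths.
\item \emph{Memory versus throughput} (Theorem \ref{thm:tradeoff}). If the capacity is known to be at least $e^{-H}$, the optimal relative loss with $m\geq H\ln H$ states is $\Theta(H/m)$.
\item \emph{Sampling from the past} (Theorem \ref{thm:window}). As the window grows, the best guarantee tends to $\kappa/(2\kappa-1)$. It is approached by a rule that does not optimize a ratio. The bisection rule guarantees at most $1/\kappa$ for every fixed $W$.
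\end{itemize}
The converses place no monotonicity, continuity or computational restriction on the controller. This matters because the backlog is an unbounded counter that a controller can exploit, and the optimal controller of Theorem \ref{thm:exact} does exploit it.

Later work on renewal optimization improves the estimator of $\theta$. An empirical average is used in \cite{wei}, a Robbins--Monro iteration in \cite{fast}, and slowly varying auxiliary variables in \cite{adaptive}\cite{adaptive-util}. The converse bounds in \cite{fast} concern convergence time, and allow unlimited memory. To our knowledge, the necessity of the estimator has not been studied.

Tradeoffs between memory and stability are known in other models. Xu and Zhong \cite{xu} treat controllers that see the backlog through a noisy channel, and we borrow their term \emph{capacity factor}. Gamarnik, Tsitsiklis and Zubeldia \cite{gtz} treat dispatchers with limited messaging. In our model the controller sees the backlog and the current options exactly. Learning with finite memory goes back to Hellman and Cover \cite{hc}. The random binary search used in two of our converses is familiar from lower bounds for the greater-than problem \cite{mnsw} and for online learning \cite{bps}.

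Waiting times are used as weights for fixed length slots in \cite{mckeown}\cite{andrews}\cite{delay-num}, and our rule reduces to this form when all frames have equal length. Waiting times also repair the instability of Max-Weight under flow arrivals \cite{ven}\cite{sadiq}. What is new in our rule is the use of the backlog as the price of time.

\section{Renewal System Model}

Time is slotted, and slots are grouped into frames $r\in\{0,1,2,\ldots\}$. Frame $r$ starts at slot $t[r]$ and lasts $T[r]\in\{1,\ldots,\kappa\}$ slots, where $t[0]=0$ and $\kappa\geq2$. There are $L$ queues.

At the start of frame $r$ the controller observes a \emph{menu} $\eta[r]$, which is a finite nonempty set of modes, and selects one mode. This is the initial information model of \cite{renewal}. Menus are identically distributed, and each is independent of everything that precedes it. A mode specifies a length $T$ and the distribution of a service vector $\bv{X}\in\{0,\ldots,b\}^L$. We write it as $(T,\bv{x})$, where $\bv{x}$ is the mean of $\bv{X}$. Given the mode, $\bv{X}[r]$ is drawn independently of the past and of the arrivals.

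Packet arrivals are i.i.d.\ over slots and independent of the menus, with mean vector $\bv{\lambda}$ and finite second moments. Let $\bv{A}[r]$ count the arrivals during frame $r$. The queues start empty, are served first-in-first-out, and satisfy:
\begin{equation}\label{eq:q}
Q_l[r+1]=\max[Q_l[r]-X_l[r],0]+A_l[r]
\end{equation}
A packet that arrived in slot $t$ has \emph{age} $t[r]-t$ at the start of frame $r$. Define the \emph{waiting time} $D_l[r]$ as the age of the $b$th oldest packet in queue $l$, with $D_l[r]=0$ if $Q_l[r]<b$. For $b=1$ this is the head-of-line delay. The controller knows $L$, $b$ and $\kappa$, but not the distributions of menus and arrivals.

\subsection{Stability and Capacity}

A \emph{rule} is a fixed, possibly randomized, way of selecting a mode from each menu. The vector $\bv{\lambda}$ is \emph{$\epsilon$-feasible} if some rule satisfies:
\begin{equation}\label{eq:feasible}
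\expect{x_l}\geq(\lambda_l+\epsilon)\expect{T}\quad\forall l\in\{1,\ldots,L\}
\end{equation}
It is \emph{strictly feasible} if this holds for some $\epsilon>0$. The system is \emph{stable} if $\frac1R\sum_{r=0}^{R-1}\sum_l\expect{Q_l[r]}$ is bounded in $R$.

\begin{defn}
The \emph{capacity factor} of a controller is the supremum of those $\rho\in(0,1]$ for which it is stable under all menu and arrival distributions such that $\bv{\lambda}/\rho$ is strictly feasible (and is $0$ if there is no such $\rho$). A controller with capacity factor $1$ is \emph{throughput optimal}.
\end{defn}

For a single queue, the \emph{rate} of a rule is $\expect{x}/\expect{T}$, and the \emph{capacity} $\theta^*$ is the largest rate. Define:
\[ h_\eta(\theta)=\max_{(T,x)\in\eta}[x-\theta T] \]
A rule that attains this maximum on every menu is \emph{$\theta$-greedy}. The function $\expect{h_\eta(\theta)}$ is strictly decreasing, and its zero is $\theta^*$ \cite{dinkelbach}\cite{renewal}. Hence a $\theta$-greedy rule has rate at least $\theta$ whenever $\theta\leq\theta^*$, and every rule satisfies:
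\begin{equation}\label{eq:loss}
\theta^*\expect{T}-\expect{x}=\expect{h_\eta(\theta^*)-(x-\theta^*T)}
\end{equation}
The quantity inside the last expectation is non-negative.

\subsection{Classes of Controllers}

\begin{itemize}
\item An \emph{$m$-state queue-based controller} has a memory that takes $m$ values. It selects a mode by a fixed randomized function of $\bv{Q}[r]$, $\eta[r]$ and the memory. It updates the memory by a fixed randomized function of these, the selected mode, $\bv{X}[r]$ and $\bv{A}[r]$.
\item An \emph{$m$-state delay-based controller} is the same, except that it observes $\bv{D}[r]$ in place of $\bv{Q}[r]$ and does not observe $\bv{A}[r]$.
\item A \emph{$W$-window controller} selects a mode by a fixed randomized function of $\bv{Q}[r]$, $\eta[r]$, and the values of $(\bv{Q},\eta,\bv{X},\bv{A})$ in the previous $W$ frames. It acts arbitrarily in the first $W$ frames.
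\end{itemize}
None of these controllers sees the frame index, since a clock is an unbounded memory. A window does not include past decisions, since these could carry a state forward forever.

All converses use \emph{unit systems}. These have $L=b=1$, Bernoulli arrivals with $0<\lambda<1$, and $x\leq s$ in every mode for some constant $s<1$.

\section{A Throughput Optimal Rule without Estimation}

In this section we also allow time average constraints, as in \cite{renewal}. Each mode additionally specifies bounded penalties $y_1,\ldots,y_K$, and penalty $k$ must have average at most $c_k$ per unit time. We use the virtual queues of \cite{renewal}, with $Z_k[0]=0$:
\begin{equation}\label{eq:z}
Z_k[r+1]=\max[Z_k[r]+y_k[r]-c_kT[r],0]
\end{equation}
Here $\epsilon$-feasibility also requires the rule in (\ref{eq:feasible}) to satisfy $\expect{y_k}\leq(c_k-\epsilon)\expect{T}$ for all $k$. Let $B$ be an upper bound on $\frac12\sum_k(y_k-c_kT)^2$. The basic model has $K=B=0$.

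The drift of the usual quadratic Lyapunov function contains the term $T\sum_l\lambda_lQ_l[r]$. With fixed length slots this term does not depend on the decision, which is why Max-Weight need not know $\bv{\lambda}$. With variable length frames it does. We therefore use a different Lyapunov function, the total age of all packets. New packets add almost nothing to it, while a frame of length $T$ adds at most $T\sum_lQ_l[r]$ through the packets already present. This last quantity is observable.

\subsection{The Total Age Algorithm}

\begin{itemize}
\item (Mode Selection) In frame $r$, select the mode in $\eta[r]$ that maximizes:
\begin{equation}\label{eq:rule}
\sum_{l=1}^LD_l[r]\,x_l-T\sum_{l=1}^LQ_l[r]-\sum_{k=1}^KZ_k[r](y_k-c_kT)
\end{equation}
\item (Queue Update) Update any virtual queues by (\ref{eq:z}).
\end{itemize}
When $K=0$ the algorithm has no internal state. Intuitively, Little's law makes $Q_l[r]/D_l[r]$ an estimate of $\lambda_l$ that the queue supplies by itself, and this estimate improves as the queue grows.

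Let $a_l(t,j)$ be the number of arrivals to queue $l$ in the $j$ slots before slot $t$. We measure burstiness by:
\[ G_l(t)=\max_{0\leq j\leq t}\left[a_l(t,j)-(\lambda_l+\epsilon/2)j\right],\qquad g=\sup_t\sum_{l=1}^L\expect{G_l(t)} \]
Kingman's bound \cite{kingman} states that a random walk whose steps have mean $-\mu<0$ and variance $v$ has expected supremum at most $v/(2\mu)$. Thus $g\leq\sum_lv_l/\epsilon$, where $v_l$ is the variance of the arrivals to queue $l$ in one slot.

\begin{thm}\label{thm:age} (Algorithm Performance) If $\bv{\lambda}$ is $\epsilon$-feasible for some $\epsilon>0$, then for all $R>0$:
\begin{equation}\label{eq:agebound}
\frac1R\sum_{r=0}^{R-1}\expect{\frac12\sum_lD_l[r]+\sum_kZ_k[r]}\leq\frac{B+2\kappa^2(Lb+g)}{\epsilon}
\end{equation}
The queues are stable, and $\limsup_{R\to\infty}\sum_{r<R}\expect{y_k[r]}/\sum_{r<R}\expect{T[r]}\leq c_k$ for all $k$. In particular, the algorithm is throughput optimal.
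\end{thm}

\begin{IEEEproof}
Let $\Psi[r]$ be the total age of all queued packets at the start of frame $r$, plus $\frac12\sum_kZ_k[r]^2$. Service of queue $l$ removes age at least $D_l[r]X_l[r]$. Each remaining packet ages by $T[r]$, and each new packet has age at most $\kappa$ at the start of the next frame. Together with the square of (\ref{eq:z}), this gives:
\[ \Psi[r+1]-\Psi[r]\leq B+\kappa\sum_lA_l[r]+T[r]\sum_lQ_l[r]-\sum_lD_l[r]X_l[r]+\sum_kZ_k[r](y_k[r]-c_kT[r]) \]
The algorithm minimizes the conditional mean of the last three terms. Compare it with the $\epsilon$-feasible rule, whose mean frame length is some $T^*\in[1,\kappa]$. Because $\eta[r]$ is independent of the past:
\begin{equation}\label{eq:agedrift}
\expect{\Psi[r+1]-\Psi[r]}\leq B+\kappa\sum_l\expect{A_l[r]}+T^*\,\expect{\sum_l\big(Q_l[r]-(\lambda_l+\epsilon)D_l[r]\big)-\epsilon\sum_kZ_k[r]}
\end{equation}
All but at most $b-1$ packets in queue $l$ arrived in the last $D_l[r]$ slots. Also, (\ref{eq:feasible}) implies $\lambda_l+\epsilon\leq b$. Hence on every sample path:
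\begin{equation}\label{eq:little}
Q_l[r]\leq b+(\lambda_l+\epsilon/2)D_l[r]+G_l(t[r]),\qquad A_l[r]\leq b\kappa+G_l(t[r+1])
\end{equation}
The times $t[1],\ldots,t[R]$ are distinct elements of $\{1,\ldots,\kappa R\}$, and $G_l(t)\geq G_l(0)=0$. Therefore $\sum_{r=0}^R\sum_l\expect{G_l(t[r])}\leq\kappa Rg$. Substitute (\ref{eq:little}) into (\ref{eq:agedrift}), sum over $r<R$, and divide by $RT^*$:
\[ \frac{\expect{\Psi[R]}}{RT^*}+\frac{\epsilon}{R}\sum_{r=0}^{R-1}\expect{\frac12\sum_lD_l[r]+\sum_kZ_k[r]}\leq B+\kappa^2(Lb+g)+Lb+\kappa g \]
This proves (\ref{eq:agebound}), and stability follows from (\ref{eq:little}). It also shows $\expect{Z_k[R]^2}=O(R)$. The constraints follow because $\sum_{r<R}(y_k[r]-c_kT[r])\leq Z_k[R]$.
\end{IEEEproof}

\subsection{Other Arrival Processes and Multi-Hop Networks}

The proof uses the arrivals only through $g$. For i.i.d.\ arrivals the bound (\ref{eq:agebound}) is $O(1/\epsilon^2)$. For arbitrary arrivals that satisfy $a_l(t,j)\leq\lambda_lj+\sigma$, with $\bv{\lambda}$ and $\sigma$ unknown, we have $g\leq L\sigma$ and the bound is $O(1/\epsilon)$.

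A relay queue that obeys $Z[r+1]\leq\max[Z[r]-out[r],0]+in[r]$, where $in$ and $out$ are bounded and set by the mode, has the same drift bound as (\ref{eq:z}) with $y=in-out$, $c=0$ and a different constant $B$. Thus (\ref{eq:rule}) also gives a throughput optimal backpressure algorithm. Waiting times are needed only at the sources.

\section{Controllers with Finite Memory}

\subsection{A Necessary Condition for Stability}

Fix a unit system with finitely many menus. Under a queue-based or window controller, $Q[r]$ and the memory or window form a Markov chain with finitely many states for each backlog value. If this chain has no stationary distribution, then all states are transient or null recurrent. In that case $Q[r]\to\infty$ in probability and the system is unstable.

Suppose there is a stationary distribution, and let $Q,T,X,A$ describe a stationary frame. Define the service rate at level $q$ by:
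\[ \nu_q=\expect{X\mid Q=q}/\expect{T\mid Q=q} \]
The backlog can always rise by exactly one, so $\prob{Q=q}>0$ for all large $q$. Set $\nu_q=0$ at the finitely many other levels. An $m$-state queue-based controller has $m$ rules at each level, one for each memory value, and these do not depend on the statistics. Since the menu is independent of the state, $\nu_q$ is at most the largest rate of these $m$ rules.

\begin{lem}\label{lem:cut}
Define the increasing function $\psi(u)=u/(1-s)$ for $u\geq0$, and $\psi(u)=u/(1+\kappa s)$ for $u<0$. If a stationary distribution exists, then:
\begin{equation}\label{eq:sharp}
\lim_{M\to\infty}\sum_{q=1}^M\psi(\nu_q/\lambda-1)=+\infty
\end{equation}
In particular:
\begin{equation}\label{eq:avg}
\liminf_{M\to\infty}\frac1M\sum_{q=1}^M\nu_q\geq(1-3\kappa s)\lambda
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $Q'$ be the next backlog, and write $\expect{Y;E}$ for the expectation of $Y$ times the indicator of $E$. Define $U_q=\expect{T;Q=q}$ and $\beta_q=\expect{(Q'-q)^+;Q\leq q}$. Fix $q\geq1$. The backlog falls by at most one per frame, so stationarity gives:
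\[ \prob{Q<q,\,Q'\geq q}=\prob{Q\geq q,\,Q'<q}=\expect{(X-A)^+;Q=q} \]
With $O_q=\expect{(Q'-q)^+;Q<q}$, it follows that:
\[ \beta_{q-1}=O_q+\expect{(X-A)^+;Q=q},\qquad\beta_q=O_q+\expect{(A-X)^+;Q=q} \]
Subtracting gives $\beta_{q-1}-\beta_q=(\nu_q-\lambda)U_q$.

In a frame with $Q<q$, fewer than $\kappa$ slots follow the arrival that brings the next backlog up to $q$. Hence $O_q\leq\kappa\lambda\prob{Q<q,\,Q'\geq q}\leq\kappa\lambda sU_q$. Also $A\,1_{\{X=0\}}\leq(A-X)^+\leq A$. Therefore:
\[ (1-s)\lambda U_q\leq\beta_q\leq(1+\kappa s)\lambda U_q \]
For all large $q$ we thus have $\beta_q>0$ and:
\[ \ln\frac{\beta_{q-1}}{\beta_q}\leq\frac{(\nu_q-\lambda)U_q}{\beta_q}\leq\psi(\nu_q/\lambda-1) \]
Since $\beta_q\leq\kappa\prob{Q'>q}\to0$, summing proves (\ref{eq:sharp}). For $u\geq-1$ we have $(1-s)\psi(u)\leq u+(\kappa+1)s$, which gives (\ref{eq:avg}).
\end{IEEEproof}

Thus it is not enough to use a good rule at some levels. The queue must pass through every level on its way down. There is a similar condition for waiting times.

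\begin{lem}\label{lem:delay}
Suppose an $m$-state delay-based controller is stable in a unit system with $\lambda\leq s$. Then (\ref{eq:avg}) holds when $\nu_q$ is replaced by the largest rate among the at most $m\kappa$ rules used at waiting times $d$ with $q-\kappa<d\leq q$.
\end{lem}
\begin{IEEEproof} See Appendix A. \end{IEEEproof}

In the other direction, a controller can use the backlog to find a good rule in a list, and needs no memory beyond the index of its current rule.

\begin{lem}\label{lem:select}
For any list of $m$ rules, there is an $m$-state queue-based controller that is stable in every unit system in which some rule on the list has rate greater than $\lambda$.
\end{lem}
\begin{IEEEproof} See Appendix B. \end{IEEEproof}

\subsection{The Exact Memory Needed for Throughput Optimality}

Let $\script{E}$ be a known finite set of menus with $L=b=1$ and $x<1$ in every mode. Only the probabilities of the menus and the Bernoulli arrival rate are unknown. Let $\theta^-$ and $\theta^+$ be the smallest and largest values of $\max_{(T,x)\in\eta}x/T$ over $\eta\in\script{E}$. The capacity always lies in $[\theta^-,\theta^+]$. Call $\theta\in(\theta^-,\theta^+)$ a \emph{breakpoint} if some $h_\eta$ with $\eta\in\script{E}$ changes slope at $\theta$. Let $J$ be one plus the number of breakpoints.

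\begin{thm}\label{thm:exact} (Exact Memory)
There is an $m$-state queue-based controller that is stable for all distributions on $\script{E}$ and all $\lambda<\theta^*$ if and only if $m\geq J$.
\end{thm}

In particular, a memoryless controller exists only when one rule is optimal for every distribution. The example in the introduction has $\theta^-=0.3$, $\theta^+=0.8$ and one breakpoint, at $0.5$. It needs exactly one bit.

\begin{IEEEproof}
The breakpoints divide $[\theta^-,\theta^+]$ into $J$ closed intervals. Each interval has a single rule that is $\theta$-greedy throughout it. One of these $J$ rules has rate $\theta^*$, so $J$ states suffice by Lemma \ref{lem:select}.

Now let $m<J$. Choose $\theta_j$ in the interior of interval $j$. As $\eta$ varies, $h_\eta(\theta_j)$ takes both signs, so some distribution with full support on $\script{E}$ has capacity $\theta_j$. Call this system $j$. Every menu has a unique $\theta_j$-greedy mode, and for $j\neq j'$ the greedy modes differ on some menu. A given rule can therefore select the $\theta_j$-greedy mode with probability above $1/2$ on every menu for at most one $j$. By (\ref{eq:loss}), its rate in every other system $j$ is at most $(1-\epsilon)\theta_j$, where $\epsilon>0$ does not depend on the rule.

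Give system $j$ the arrival rate $\lambda_j=(1-\delta)\theta_j$, and suppose all $J$ systems have stationary distributions, with level rates $\nu_q^{(j)}\leq\theta_j$. Because $m<J$, each level $q$ has some $j$ with $\nu_q^{(j)}\leq(1-\epsilon)\theta_j$. Thus for all $q$:
\[ \sum_{j=1}^J\psi\big(\nu_q^{(j)}/\lambda_j-1\big)\leq(J-1)\,\psi\Big(\frac{\delta}{1-\delta}\Big)+\psi\Big(\frac{\delta-\epsilon}{1-\delta}\Big) \]
The right-hand-side is negative for small $\delta>0$, which contradicts (\ref{eq:sharp}).
\end{IEEEproof}

\subsection{The Capacity Factor of Finite Memory}

\begin{thm}\label{thm:kappa} (Finite Memory)

a) For all $L$ and $b$, the memoryless controllers that maximize $\sum_lQ_l[r]x_l$, or $\sum_lD_l[r]x_l$, have capacity factor at least $1/\kappa$.

b) Already for $L=b=1$, every queue-based or delay-based controller with finitely many states has capacity factor at most $1/\kappa$.
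\end{thm}

This proof and the next use binary search on the \emph{leaves} $\{0,\ldots,N-1\}$, where $N=2^n$. Each step compares a leaf $k$ with the midpoint $c$ of the remaining range. This midpoint is a half-integer, which we call a \emph{cut}. The cut is \emph{high} if $c>k$ and \emph{low} otherwise. Let $\script{C}(k)$ be the set of $n$ cuts on the search path of $k$, with $n_+$ high and $n_-$ low. If $k$ is uniform, the outcomes of the comparisons are independent fair coins, and each cut is determined by the earlier outcomes.

\begin{IEEEproof} (Theorem \ref{thm:kappa} part (a))
If $\kappa\bv{\lambda}$ is $\epsilon$-feasible, some rule has $\expect{x_l}\geq\kappa\lambda_l+\epsilon$ for all $l$. The mean number of arrivals in a frame is at most $\kappa\lambda_l$. Under the first controller, the drift of $\frac12\sum_lQ_l[r]^2$ is therefore at most a constant minus $\epsilon\sum_lQ_l[r]$, which gives stability. The second controller satisfies (\ref{eq:agedrift}) with $K=0$, $T^*=\kappa$, and $\epsilon/\kappa$ in place of $\epsilon$. The rest of the proof of Theorem \ref{thm:age} then applies.
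\end{IEEEproof}

\begin{IEEEproof} (Theorem \ref{thm:kappa} part (b))
Fix an $m$-state controller and numbers $1/\kappa<\rho_1<\rho_2<\rho\leq1$. Choose $s>0$ so that $(1-3\kappa s)\rho_2>\rho_1$. For each leaf or cut $z$, define $\sigma_z=s(\kappa n)^{2(z-N)}$. Associate with cut $c$ the menu:
\[ \{(1,0),\ (\kappa,\sigma_c)\} \]
System $k$ has arrival rate $\rho_2\sigma_k$ and uses the menus of the cuts in $\script{C}(k)$. Their probabilities are proportional to $1$ for low cuts and to $\sigma_k/\sigma_c$ for high cuts. Note that $\sigma_c/\sigma_k\leq1/(\kappa n)$ for low cuts, and $\sigma_k/\sigma_c\leq1/(\kappa n)$ for high cuts. Thus low cuts account for nearly all frames, while high cuts offer nearly all service.

The rule that selects the long mode exactly on high cuts shows:
\begin{equation}\label{eq:cap}
\theta^*\geq\sigma_k\,\frac{n_+}{n_-+1}
\end{equation}
Now take any rule, and let $a_c$ be its probability of selecting the long mode at cut $c$. Let $\alpha_+$ and $\alpha_-$ be the sums of $a_c$ over the high and the low cuts of $\script{C}(k)$. Its rate in system $k$ is at most:
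\begin{equation}\label{eq:rate}
\sigma_k\,\frac{\alpha_++1}{n_-+(\kappa-1)\alpha_-}
\end{equation}
For uniform $k$, both $n_+-n_-$ and $\alpha_+-\alpha_-$ are sums of $n$ martingale differences bounded by $1$. By Azuma's inequality, each exceeds $n^{2/3}$ in absolute value with probability at most $2\exp(-n^{1/3}/2)$.

Call $k$ \emph{balanced} if $|n_+-n_-|\leq n^{2/3}$, and let $n\to\infty$. For balanced $k$, the bound (\ref{eq:cap}) is at least $(1-o(1))\sigma_k$, and (\ref{eq:rate}) is at most $(1+o(1))\sigma_k$. If also $\alpha_+\leq\alpha_-+n^{2/3}$, then (\ref{eq:rate}) is at most $(1/\kappa+o(1))\sigma_k$, because $\alpha_-\leq n_-$. These estimates are uniform over rules. By the union bound, we can fix $n$ so large that:
\begin{itemize}
\item Every balanced system has $\rho_2\sigma_k<\rho\,\theta^*$.
\item For every list of $m\kappa$ rules, the largest rate on the list divided by $\sigma_k$ has average at most $\rho_1$ over balanced $k$.
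\end{itemize}
Suppose the controller is stable in all balanced systems. Apply Lemma \ref{lem:cut} or Lemma \ref{lem:delay} to each, divide (\ref{eq:avg}) by $\sigma_k$, and average over the finitely many balanced $k$. This gives $\rho_1\geq(1-3\kappa s)\rho_2$, a contradiction. Hence the capacity factor is at most $\rho$ for every $\rho>1/\kappa$.
\end{IEEEproof}

\subsection{The Tradeoff between Memory and Throughput}

The systems above have capacities that span a very wide range. The next theorem shows how the range matters. Let $\rho(m,H)$ be the supremum of those $\rho$ for which some $m$-state queue-based controller is stable in all unit systems with $s=1/2$, $\theta^*\geq e^{-H}$ and $\lambda<\rho\,\theta^*$.

\begin{thm}\label{thm:tradeoff} (Memory--Throughput Tradeoff)
For all $m\geq1$, $H\geq3$ and $\kappa\geq2$:
\[ \frac{1}{32\left(\log_2(20m)+320m/H\right)}\leq1-\rho(m,H)\leq\frac Hm \]
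\end{thm}

The loss is thus $\Theta(H/m)$ for $m\geq H\ln H$. Equivalently, a sufficiently small loss $\epsilon$ requires $\log_2(H/\epsilon)$ bits, up to an absolute additive constant.

\begin{IEEEproof}
For the upper bound, list the $\theta$-greedy rules for $\theta=e^{-H+iH/m}$, $0\leq i<m$. One of these prices lies in $[e^{-H/m}\theta^*,\theta^*]$. Lemma \ref{lem:select} gives $\rho(m,H)\geq e^{-H/m}\geq1-H/m$.

For the lower bound, choose $N=2^n$ with $10m\leq N<20m$. Let $\Delta=H/(2N)$, and define $\sigma_z=e^{-H+z\Delta}\leq1/4$ for each leaf or cut $z$. Then:
\[ \frac{\sigma_k}{|\sigma_c-\sigma_k|}\leq1+\frac{1}{\Delta|c-k|} \]
Let $k$ be uniform, and let $c$ be the $j$th cut from the end of its search path. Then $|c-k|$ is uniform on $\{\frac12,\frac32,\ldots,2^{j-1}-\frac12\}$, so $\expect{1/|c-k|}\leq4j2^{-j}$. These bounds sum to at most $8$. Define:
\[ \epsilon=\frac{1}{4(n+8/\Delta)},\qquad p_c=\frac{\epsilon\sigma_k}{|\sigma_c-\sigma_k|} \]
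By Markov's inequality, at least $N/2\geq5m$ leaves satisfy $\sum_{c\in\script{C}(k)}p_c\leq1/2$. For each such leaf, define a system with the following menus:
\begin{itemize}
\item $\{(1,0),(2,\sigma_c)\}$ with probability $p_c$, for each $c\in\script{C}(k)$.
\item $\{(1,1/2)\}$ with probability $2\sigma_k(1-\epsilon n_+)\in[0,1/2]$.
\item $\{(1,0)\}$ with the remaining probability.
\end{itemize}
Here $\expect{h_\eta(\sigma_k)}=-\sigma_k+\epsilon\sigma_kn_++\sigma_k(1-\epsilon n_+)=0$, so the capacity is $\sigma_k$. The long mode is greedy exactly at the high cuts. Set $\lambda=(1-\epsilon/8)\sigma_k$.

Each rule determines one leaf, by declaring a cut high when the rule selects its long mode with probability at least $1/2$. For every other leaf $k$, the rule errs with probability at least $1/2$ at the cut where the two search paths separate. The right-hand-side of (\ref{eq:loss}) is then at least $\epsilon\sigma_k/2$. Since $T\leq2$, the rate is at most $(1-\epsilon/4)\sigma_k$.

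Suppose all these systems have stationary distributions, and let $v=\epsilon/(8-\epsilon)$. At each level, $\nu_q/\lambda-1\leq v$ in all systems, and $\nu_q/\lambda-1\leq-v$ in all but $m$ of them. Lemma \ref{lem:cut} applies with $\kappa=2$ and $s=1/2$. At each level, the sum of $\psi(\nu_q/\lambda-1)$ over the systems is at most $2vm-(v/2)(4m)=0$, which contradicts (\ref{eq:sharp}). Thus $1-\rho(m,H)\geq\epsilon/8$, which gives the stated bound.
\end{IEEEproof}

\section{Sampling from the Past}

A window of past menus shows the scale of the available service rates, which a finite memory cannot record. It therefore gives a better guarantee than $1/\kappa$. However, it misses rare opportunities.

\subsection{The Time Budget Algorithm}

Let $\gamma=2-1/\kappa$. In frame $r\geq W$, write $\eta_0,\ldots,\eta_W$ for the menus of frames $r-W,\ldots,r$. Let $T_i^0$ be the shortest length in $\eta_i$, and let $\tilde{\bv{Q}}=\bv{Q}[r-W]$. The use of a delayed backlog follows \cite{mwl}.
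\begin{itemize}
\item (Planning) Choose a point $(T_i,\bv{x}_i)$ in the convex hull of each $\eta_i$ to maximize $\sum_i\tilde{\bv{Q}}\cdot\bv{x}_i$ subject to $\sum_iT_i\leq\gamma\sum_iT_i^0$. Shuffle the menus uniformly before solving, so that ties are broken symmetrically.
\item (Mode Selection) Select a random mode from the current menu with mean $(T_W,\bv{x}_W)$.
\end{itemize}

\begin{thm}\label{thm:window} (Finite Windows)

a) For all $L$ and $b$, the time budget algorithm has capacity factor at least:
\[ \frac{\kappa}{2\kappa-1}\left(1-\frac{3\kappa^2}{\sqrt{W+1}}\right) \]

b) Already for $L=b=1$, every $W$-window controller has capacity factor at most $\kappa/(2\kappa-1)$.
\end{thm}

\begin{IEEEproof} (Theorem \ref{thm:window} part (a))
Let $\rho$ be the stated value. Assume $\rho>0$, and let $\bv{\lambda}/\rho$ be $\epsilon$-feasible. Let $(T_i^*,\bv{x}_i^*)$ be the mean outcome of the feasible rule on menu $\eta_i$. Define $\tau=\expect{T_i^0}$ and $e=\expect{T_i^*-T_i^0}$, so that $\tau\geq1$ and $0\leq e\leq(\kappa-1)\tau$. Define:
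\[ F(\tau,e)=\frac{(\gamma-1)\tau}{\max[(\gamma-1)\tau,\,e]} \]
Since $\gamma-1=(\kappa-1)/\kappa$, we have:
\begin{equation}\label{eq:F}
F(\tau,e)\geq1/\kappa,\qquad(\tau+e)F(\tau,e)\geq\tau
\end{equation}
Let $\hat F$ be the value of $F$ at the sample averages of $T_i^0$ and $T_i^*-T_i^0$. One way to meet the time budget is to give weight $\hat F$ to the feasible rule and weight $1-\hat F$ to a shortest mode on every menu. Thus the plan has value at least $\hat F\sum_i\tilde{\bv{Q}}\cdot\bv{x}_i^*$.

On $\{\tau\geq1,e\geq0\}$, the function $F$ is $1$-Lipschitz in $\tau$ and $2$-Lipschitz in $e$. Given any one menu, each sample average differs from its unconditional mean by at most $\kappa/\sqrt{W+1}$ in root mean square. Using (\ref{eq:F}):
\[ \expect{\hat F\mid\eta_i}\geq F(\tau,e)-\frac{3\kappa}{\sqrt{W+1}}\geq\gamma\rho\,F(\tau,e) \]
The menus are i.i.d.\ and independent of $\tilde{\bv{Q}}$, so the planned points are exchangeable given $\tilde{\bv{Q}}$. Feasibility and (\ref{eq:F}) now give:
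\begin{align*}
\expect{\tilde{\bv{Q}}\cdot\bv{X}[r]\mid\tilde{\bv{Q}}}&\geq\gamma\rho\,F(\tau,e)(\tau+e)\sum_l\tilde Q_l(\lambda_l/\rho+\epsilon)\geq\gamma\tau\sum_l\tilde Q_l(\lambda_l+\rho\epsilon)\\
\expect{\tilde{\bv{Q}}\cdot\bv{A}[r]\mid\tilde{\bv{Q}}}&\leq\gamma\tau\sum_l\tilde Q_l\lambda_l
\end{align*}
The vectors $\bv{Q}[r]-\tilde{\bv{Q}}$, $\bv{A}[r]$ and $\bv{X}[r]$ have bounded second moments. Squaring (\ref{eq:q}) thus shows that the expected change of $\frac12\sum_lQ_l[r]^2$ is at most a constant minus $\rho\epsilon\sum_l\expect{Q_l[r-W]}$. Summing over $r$ proves stability.
\end{IEEEproof}

\begin{IEEEproof} (Theorem \ref{thm:window} part (b))
Fix $\rho\in(1/\gamma,1)$ and a small $p>0$. Call $\{(1,0),(\kappa,p^3)\}$ the \emph{ordinary} menu and $\{(1,p)\}$ the \emph{rare} menu. System 1 has only the ordinary menu. Its capacity is $p^3/\kappa$, and its arrival rate is $\rho p^3/\kappa$. System 2 has the rare menu with probability $p$, and the ordinary menu otherwise. Its capacity is at least $p^2$, and its arrival rate is $\rho p^2$. Suppose both have stationary distributions.

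Call a frame \emph{eventful} if it has the rare menu, an arrival, or $X=1$. From any state this has probability at most $(\kappa+2)p$. Other frames leave the backlog unchanged, so stationarity gives:
\[ \prob{\text{eventful},\,Q'=q}=\prob{\text{eventful},\,Q=q}\leq(\kappa+2)p\,\prob{Q=q} \]
Apply this to the last eventful frame in the window. It shows that, given $Q=q$, the window contains an eventful frame with probability at most $W(\kappa+2)p$.

If the window has no eventful frame, its contents are determined by $q$ and are the same in both systems. Let $a_q$ be the probability that the controller then selects the long mode from the ordinary menu. As $p\to0$, uniformly over large $q$:
\[ \frac{\nu_q^{(1)}}{p^3/\kappa}=\frac{\kappa a_q}{1+(\kappa-1)a_q}+o(1),\qquad\frac{\nu_q^{(2)}}{p^2}=\frac{1}{1+(\kappa-1)a_q}+o(1) \]
The first quantity times $(\kappa-1)/\kappa$, plus the second, is $1+o(1)$. Average over $q$ and apply (\ref{eq:avg}) with $s=p$. This gives $\gamma\rho(1-3\kappa p)\leq1+o(1)$, which fails for small $p$.
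\end{IEEEproof}

\subsection{Consequences for Ratio Optimization}

Suppose the bisection method of \cite{renewal} is applied to $W$ past menus, with the backlog as the weight. After a window of ordinary menus it selects the long mode, so $a_q=1$. System 2 then shows that its capacity factor is at most $1/\kappa$ for every $W$. This is consistent with \cite{renewal}, where $W$ is taken large for a fixed distribution. It shows that no one choice of $W$ serves all distributions.

The constructions also apply to the problem of maximizing reward per unit time with no queue. There an $m$-state controller has only $m$ rules in total, and Lemma \ref{lem:cut} is not needed. The same estimates show that finite memory guarantees at most the fraction $1/\kappa$ of the optimal time average, and a window of past menus at most the fraction $\kappa/(2\kappa-1)$.

\section{Conclusion}

Once decisions affect the frame length, the backlog is no longer enough information for throughput optimal control. We have found the exact memory that makes up the difference for a single queue, and the exact worst case guarantees of finite memories and finite windows. Backlogs and waiting times together restore full capacity through a rule as simple as Max-Weight.

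Our converses show that the backlog diverges in probability. They do not show that it grows linearly, and so do not rule out the weaker notion of rate stability. The controller of Lemma \ref{lem:select} minimizes memory and can have very large delay. It remains open whether the $O(1/\epsilon^2)$ bound of Theorem \ref{thm:age} for random arrivals can be improved without internal state.

\section*{Appendix A --- Proof of Lemma \ref{lem:delay}}

The controller has no information about arrivals behind the head-of-line packet. Thus $D[r]$ and the memory form a Markov chain. If $D\geq1$, the next waiting time is $D'=(D+T-XY)^+$, where $Y\geq1$ is an independent geometric variable with mean $1/\lambda$. If $D=0$, then $D'\leq T$. Given $D=d\geq1$, the variable $Q-1$ is binomial with parameters $d-1$ and $\lambda$. If the chain had no stationary distribution, then $D[r]$ and hence $Q[r]$ would diverge in probability. We may therefore consider a stationary frame.

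For $j\geq\kappa$ define $f_j=\prob{D\leq j<D+T}$. Since $\prob{D>j}=\prob{D'>j}$ and $D'\leq D+T$:
\[ f_j=\prob{D+T>j,\,D'\leq j}=\expect{X(1-\lambda)^{D+T-j-1};\,D+T>j} \]
Hence $f_j=S_j+(1-\lambda)f_{j+1}$, where $S_j=\expect{X;\,D+T=j+1}\leq sf_j$. The waiting time can grow without bound, so infinitely many $f_j$ are positive, and by this recursion all are. With $w_j=S_j/f_j\in[0,s]$:
\begin{equation}\label{eq:fratio}
\frac{f_{j+1}}{f_j}=\frac{1-w_j}{1-\lambda}\in\left[1-s,\ \frac{1}{1-s}\right]
\end{equation}
We have $f_j\to0$, because $\sum_jf_j\leq\kappa$. Taking logarithms in (\ref{eq:fratio}) and using $-\ln(1-w_j)\leq w_j/(1-s)$ gives:
\begin{equation}\label{eq:hazard}
\liminf_{M\to\infty}\frac1M\sum_{j=2\kappa}^Mw_j\geq(1-s)\lambda
\end{equation}
Let $u_d$ be the largest rate of the $m$ rules at waiting time $d$, and let $\bar u_j=\max_{j-\kappa<d\leq j}u_d$. Then $\expect{X;D=d}\leq u_d\expect{T;D=d}$. Using (\ref{eq:fratio}) twice:
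\begin{align*}
\sum_{j=2\kappa}^Mw_j&\leq(1-s)^{-\kappa}\,\expect{X/f_D;\ \kappa<D\leq M}\\
&\leq(1-s)^{-\kappa}\,\expect{u_DT/f_D;\ \kappa<D\leq M}\\
&\leq(1-s)^{-2\kappa}\,\expect{\sum_{j=D}^{D+T-1}\frac{\bar u_j}{f_j};\ \kappa<D\leq M}\leq(1-s)^{-2\kappa}\sum_{j=\kappa}^{M+\kappa}\bar u_j
\end{align*}
The lemma follows from (\ref{eq:hazard}) and $(1-s)^{2\kappa+1}\geq1-3\kappa s$.

\section*{Appendix B --- Proof of Lemma \ref{lem:select}}

Index the rules by $0,\ldots,m-1$, and let $\ell_k=\kappa+\lfloor k^{1/3}\rfloor$. Divide the backlog values into consecutive blocks $k=0,1,2,\ldots$. From bottom to top, block $k$ consists of a \emph{band} $\script{B}_k$ of $\kappa$ levels, a \emph{trial zone} of $\ell_k$ levels, and a \emph{gap} of $\ell_k^2$ levels. The backlog rises by at most $\kappa$ and falls by at most one per frame, so it cannot skip any of these sets. The memory holds the index of a rule, and the controller operates as follows:
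\begin{itemize}
\item Outside the trial zones, use the rule in memory.
\item In trial zone $k$, use rule $k\bmod m$ with probability $1-1/\ell_k$, and a uniformly random rule from the list otherwise.
\item At the end of each frame that leaves the backlog in $\script{B}_k$, reset the memory to $k\bmod m$ with probability $1/\ell_k$. The memory changes in no other way.
\end{itemize}
The idea is that a rising backlog is held below the trial zone of a good rule until that rule is adopted. A falling backlog spends too little time in the bands to lose it.

Fix a unit system in which rule $i^*$ has rate greater than $\lambda$. Constants below may depend on this system. While the queue is nonempty, rule $i^*$ gives bounded i.i.d.\ increments $\xi$ with negative mean, so $\expect{e^{\omega\xi}}<1$ for some $\omega>0$. The probability that such a random walk ever rises by $z$ is at most $e^{-\omega z}$. The same bound holds inside trial zone $k$ when $k\equiv i^*\pmod m$ and $k$ is large. Rule $i^*$ lowers the backlog with some probability $c>0$ per frame. We prove three claims as $j\to\infty$, uniformly over the stated starting states, and write $\ell=\ell_j$.

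\emph{Claim 1: From trial zone $j$ with memory $i^*$, the probability of reaching $\script{B}_{j+1}$ before $\script{B}_j$ is $o(1)$.} From anywhere in the zone, the backlog descends straight to $\script{B}_j$ with probability at least $(c/(m\ell))^\ell$. The expected number of frames in the zone before either band is reached is thus at most $\ell(m\ell/c)^\ell$. Each such frame starts a crossing of the entire gap with probability at most $e^{-\omega(\ell^2-\kappa)}$. The product of these bounds tends to zero.

\emph{Claim 2: From $\script{B}_j$ with memory $i^*$, with probability $1-o(1)$ the backlog reaches $\script{B}_{j-1}$ before $\script{B}_{j+1}$, with the memory still $i^*$.} First suppress all resets, and stop the process at $\script{B}_{j-1}$ or $\script{B}_{j+1}$. From $\script{B}_j$, the backlog descends straight into the gap below with probability at least $c^\kappa$. It then reaches trial zone $j-1$ without returning to $\script{B}_j$ with probability at least $1-e^{-\omega}$. By Claim 1, it then reaches $\script{B}_{j-1}$ before $\script{B}_j$ with probability $1-o(1)$. The expected number of frames that start in $\script{B}_j$ is therefore $O(1)$. Each of them leads to $\script{B}_{j+1}$ before the next visit to $\script{B}_j$ with probability $o(1)$, again by Claim 1. When resets are restored, the probability that one occurs, including on arrival at $\script{B}_{j-1}$, is $O(1/\ell)$.

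\emph{Claim 3: If $j\equiv i^*\pmod m$, then from $\script{B}_j$ with any memory, the probability of rising above trial zone $j$ before a reset occurs in $\script{B}_j$ is $o(1)$.} The expected number of frames that start in $\script{B}_j$ before such a reset is at most $\ell+1$. Each starts a crossing of the entire zone with probability at most $e^{-\omega(\ell-\kappa)}$.

Now divide time into epochs, each of which starts in a band. Fix a large $k_0$. An epoch that starts in $\script{B}_k$ with $k<k_0$ ends on reaching $\script{B}_{k_0}$. If $k\geq k_0$, it ends on reaching $\script{B}_{k-1}$ or $\script{B}_{k+m}$. In the latter case take $j\in\{k,\ldots,k+m-1\}$ with $j\equiv i^*\pmod m$. To end at $\script{B}_{k+m}$, the epoch must visit $\script{B}_j$ and then cross trial zone $j$. By Claim 3, this happens before a reset in $\script{B}_j$ with probability $o(1)$. After such a reset, at most $m$ applications of Claim 2 show that the epoch ends at $\script{B}_{k-1}$ with probability $1-o(1)$. Thus, if $k_0$ is large enough, the index $k'$ of the final band satisfies the following for every $k$ and every starting state:
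\[ \expect{2^{k'}}\leq\tfrac34\,2^k+2^{k_0} \]
Hence $\expect{2^k}$ is bounded uniformly over the epochs.

An epoch that starts in $\script{B}_k$ is confined to $O(1+k^{2/3})$ levels, and every frame raises the backlog with probability at least $\lambda(1-s)$. Its expected number of frames is therefore at most $\exp(O(1+k^{2/3}))$. The backlog during the epoch is $O(1+k^{5/3})$. The expected sum of $Q[r]$ over the epoch is thus $O(2^k)$, and after averaging over $k$ it is bounded uniformly over the epochs. The first $R$ frames lie within the first $R$ epochs, so $\sum_{r<R}\expect{Q[r]}=O(R)$. This proves stability.

\end{document}
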